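# A short proof of the Bernstein-von Mises theorem for the renewal function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conti and Muliere obtained a Bernstein-von Mises theorem for the renewal function on bounded intervals, under a Dirichlet process prior, by means of a Hungarian construction. We give a short, self-contained proof based on Donsker's theorem for sums of exponential variables and on one convolution identity. The data are assumed i.i.d. and non-negative, and neither their true law nor the prior guess may be concentrated at zero. The true law need not be continuous. Posterior consistency is obtained along the way. The same identity shows that the proper Bayesian bootstrap with Dirichlet weights approximates the posterior law of the renewal function. With equal weights, this approximation fails in general.

*Key words and phrases.* Renewal function, Dirichlet process, proper Bayesian bootstrap, Bernstein-von Mises theorem.

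*AMS subject classifications.* 62G20, 62F15, 60K05.

## 1 Introduction and motivation

Successive failures of a replaceable component, or arrivals of requests at a server, are often modelled by a renewal process. Let the times $X_1,X_2,\ldots$ between events be non-negative and, given a random distribution function (d.f.) $F$, independent with common d.f. $F$. The expected number of events in $[0,t]$, given $F$, is the renewal function

$$M(t)=\sum_{k=1}^\infty F^{*k}(t),$$

where $F^{*k}$ is the $k$-fold convolution of $F$.

Frequentist estimation of $M$ goes back to Frees (1986). Grübel and Pitts (1993) and Harel *et al.* (1995) obtained functional limit theorems by linearizing the map $F\mapsto M$. Conti and Muliere (n.d.), henceforth CM, give $F$ a Dirichlet process prior. Their Proposition 5 states that the centred and rescaled posterior of $M$ has a Gaussian limit on bounded intervals. The proof expands the convolution series term by term. It relies on both the weak limit theorem of Lo (1983) and the Kiefer process approximation of Lo (1987).

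The shortest alternative that we can assemble from the literature combines a limit theorem for the posterior of $F$, the differentiability of $F\mapsto M$, and the functional delta method. That argument is brief only because its two substantial steps are quoted. For the first of them see Lo (1983, 1987), Hjort and Petrone (2007) and Ray and van der Vaart (2021).

Here both steps are proved, each in a few lines. The posterior of $F$ is exactly a normalized gamma process run on a clock determined by the data. Its limit therefore comes from Donsker's theorem, with no strong approximation and no tightness criterion to check. The difference of two renewal functions is exactly a triple convolution, so there is no remainder series to estimate. Besides the conjugacy of the prior and elementary facts, the proof uses only the Glivenko-Cantelli theorem, Donsker's theorem for i.i.d. sums and Skorokhod's representation theorem. It also dispenses with two conditions of CM: that the true d.f. be continuous, and that it stay below one on the interval considered.

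The individual devices are classical. The gamma representation is due to Ferguson (1973), and the passage from exponential sums to the Brownian bridge is in Breiman (1968). Al Labadi and Zarepour (2011) also reduce to a uniform base measure. Lo (1987) and Ray and van der Vaart (2021) evaluate a data-free process at the empirical d.f. Identity (3) below is the resolvent identity in convolution form, an exact version of the linearization mentioned above. Lemma 3 uses an approximation argument familiar from the differentiation of integral functionals; see Gill (1989). Our contribution is the short complete proof obtained by combining them.

Section 2 introduces the posterior and proves the convolution identity. Section 3 treats the bootstrap approximation of CM, whose statement needs a correction. Section 4, which does not depend on Section 3, contains the main result, Proposition 3. Section 5 concludes.

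## 2 Prior and posterior distributions

All d.f.s are those of probability laws on $[0,\infty)$. A random d.f. has the Dirichlet process law $\mathcal D(c,H)$ if its masses on each finite partition of the line into intervals form a Dirichlet vector, with parameters $c$ times the corresponding masses of $H$. A zero parameter means a zero mass.

Throughout the paper the prior is $\mathcal D(a,\pi)$, with $a>0$ and $\pi(0)<1$. The latter condition is equivalent to the standing assumption of CM that $F(0)<1$ a.s. Let $F_n$ be the empirical d.f. of $\boldsymbol X_n=(X_1,\ldots,X_n)$. By Ferguson (1973), the posterior is

$$\mathcal D(n+a,\widetilde F_n),\qquad \widetilde F_n=\frac{a\pi+nF_n}{n+a}. \tag{1}$$

Since $\widetilde F_n(0)<1$, we have $F(0)<1$ a.s. under the posterior too. The renewal function of $\widetilde F_n$ is denoted by $\widetilde M_n$.

Fix a finite $b>0$ and write $\|g\|=\sup_{0\le t\le b}|g(t)|$. Functions of time are taken to vanish on $(-\infty,0)$. For $g$ càdlàg and $V$ non-decreasing and right-continuous, put $(g*V)(t)=\int_{[0,t]}g(t-y)\,dV(y)$. This function is càdlàg by dominated convergence, and

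$$\|g*V\|\le V(b)\,\|g\|. \tag{2}$$

By Fubini's theorem, $V*V'=V'*V$ and $(g*V)*V'=g*(V*V')$.

The unit for convolution is $I=F^{*0}$, the indicator of $[0,\infty)$. We set $U_F=\sum_{k\ge0}F^{*k}=I+M$. Differences of renewal functions are thus differences of the corresponding functions $U$.

**Lemma 1** *Let $F,H$ be d.f.s, with $F(0)<1$. Then $U_F$ is finite, and:*

*(i) if $H(0)<1$, then*
$$U_H-U_F=(H-F)*U_H*U_F; \tag{3}$$

*(ii) if $U_F(b)\|H-F\|\le 1/2$, then $H(0)<1$ and*
$$\|U_H-U_F\|\le 2\,U_F(b)^2\,\|H-F\|.$$

**Proof** Put $q=\int e^{-x}dF(x)<1$. Markov's inequality gives $F^{*k}(t)\le e^tq^k$, so $U_F$ is finite. Since $F*U_F=U_F-I$, and likewise for $H$,

$$(H-F)*U_H*U_F=(U_H-I)*U_F-(U_F-I)*U_H=U_H-U_F .$$

This proves (i). In (ii), the bound $U_F(b)\ge U_F(0)=1/(1-F(0))$ gives $H(0)\le(1+F(0))/2<1$. By (2) and (3),

$$\|U_H-U_F\|\le U_H(b)\,U_F(b)\,\|H-F\|\le \tfrac12U_H(b).$$

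Hence $U_H(b)\le2U_F(b)$. Inserting this in the first inequality proves (ii). □

## 3 The proper bootstrap approximation

In this section the data are fixed, and $c=n+a$. The proper Bayesian bootstrap of Muliere and Secchi (1996) draws $\overline X_1,\ldots,\overline X_m$ independently from $\widetilde F_n$. Independently of these, it draws a Dirichlet vector $(w_1,\ldots,w_m)$ with all parameters equal to $c/m$, and sets

$$\overline F_m(x)=\sum_{j=1}^m w_j\,I(x-\overline X_j). \tag{4}$$

Let $\overline M_m$ be the renewal function of $\overline F_m$, which is infinite if all the draws are zero.

Weak convergence of (4) is studied by Muliere and Secchi (2003) and Ishwaran and Zarepour (2002); see also Kingman (1975). Error bounds of other kinds are in Nguyen *et al.* (2020) and Catalano and Lavenant (2024). We use the familiar device of grouping the atoms of a Dirichlet process at random.

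The following representation is due to Sethuraman (1994). Let $p_i=\beta_i\prod_{l<i}(1-\beta_l)$, with $\beta_i$ i.i.d. Beta$(1,c)$, and let $\xi_i$ be i.i.d. with d.f. $H$, independent of the $\beta_i$. Then $\sum_ip_i=1$ a.s., and $\sum_i p_iI(\cdot-\xi_i)$ has law $\mathcal D(c,H)$.

**Proposition 1** *Let $\pi(0)<1$ and fix the data. A draw $F$ from the posterior and the d.f.s (4), $m\ge1$, can be constructed on one probability space so that*

$$E\sup_x|\overline F_m(x)-F(x)|\le \frac{n+a}{m},\qquad \|\overline M_m-M\|\to0\ \text{ a.s. as } m\to\infty,$$

*for every finite $b$. In particular, for each $t\ge 0$, the law of $\overline M_m(t)$ converges weakly to the posterior law of $M(t)$.*

**Proof** Take $F=\sum_ip_iI(\cdot-\xi_i)$, with $\xi_i$ drawn from $\widetilde F_n$. Let $\eta_i$ be i.i.d. uniform on $(0,1]$, independent of everything else, and put the index $i$ in group $\lceil m\eta_i\rceil$. All $m$ groups are a.s. non-empty. Let $w_j$ be the sum of the $p_i$ in group $j$, let $\tau_j$ be the first index in that group, and set $\overline X_j=\xi_{\tau_j}$.

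Sethuraman's representation, applied to the $\eta_i$, shows that $(w_j)$ is Dirichlet with parameters $c/m$. Given all the $p_i$ and $\eta_i$, the indices $\tau_j$ are fixed and distinct, so the $\overline X_j$ are i.i.d. from $\widetilde F_n$. Thus (4) has the required law.

In passing from $F$ to $\overline F_m$, the mass $p_i$ can move only on the event $C_{im}$ that $i$ shares its group with an earlier index. Therefore

$$\sup_x|\overline F_m(x)-F(x)|\le\sum_i p_i\,\mathbf 1_{C_{im}}.$$

The $\eta_i$ are a.s. distinct, so each indicator vanishes for large $m$. The sum then tends to zero a.s. by dominated convergence, and Lemma 1(ii) gives $\|\overline M_m-M\|\to0$. Finally, $Pr(C_{im})\le(i-1)/m$ and $Ep_i=c^{i-1}/(1+c)^i$. The expectation of the sum is thus at most $\sum_i(i-1)Ep_i/m=c/m$. □

**Remark** CM describe their bootstrap as a mixture of Dirichlet processes, which agrees with (4). Their formula (7), however, has equal weights $1/m$, and with those weights their Proposition 1 is false.

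Indeed, the Glivenko-Cantelli theorem and Lemma 1(ii) then give $\overline M_m(t)\to\widetilde M_n(t)$ a.s., a constant limit. But if $\pi$ has support $[0,\infty)$, as they assume, and $t>0$, then $F(t)$ has a non-degenerate beta posterior. Moreover,

$$F(t)\le M(t)\le\sum_{k\ge1}F(t)^k=\frac{F(t)}{1-F(t)}.$$

Hence the events $M(t)<1/3$ and $M(t)>1/2$ both have positive posterior probability.

## 4 Consistency and the Bernstein-von Mises theorem

We now let $n$ grow, under the following conditions.

*A*1. The observations are i.i.d. with d.f. $F_0$ on $[0,\infty)$. Their joint law is denoted by $P_0^\infty$.

*A*2. $F_0(0)<1$.

CM assume *A*1, the continuity of $F_0$, and $F_0(b)<1$. Either of the last two conditions implies *A*2. We write $M_0$ for the renewal function of $F_0$, and $U_0=I+M_0$.

Two textbook theorems are needed (Billingsley (1999), Theorems 14.1 and 6.7).

* *Donsker's theorem.* If $\zeta_k$ are i.i.d. with mean 0 and variance 1, then $(c^{-1/2}\sum_{k\le cu}\zeta_k;\ 0\le u\le1)$ converges weakly in $D[0,1]$ to a standard Brownian motion as $c\to\infty$. Real $c$ reduces to integer $c$ by the time change $u\mapsto uc/\lceil c\rceil$.
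* *Skorokhod's theorem.* A weakly convergent sequence of random elements of a separable metric space has versions, on one probability space, that converge a.s.

The first of our two lemmas does not involve the data.

**Lemma 2** *There exist a Brownian bridge $B$ and random d.f.s $D_n$ on $[0,1]$, defined on one probability space, such that:*

*(i) for every d.f. $H$, the composition $D_n\circ H$ has law $\mathcal D(n+a,H)$;*

*(ii) $B_n(u)=\sqrt n\,(D_n(u)-u)$ converges to $B(u)$ uniformly on $[0,1]$, a.s.*

**Proof** Let $\gamma$ be the standard gamma process. Its paths are right-continuous, $\gamma(0)=0$, and its increments are independent, with $\gamma(s+h)-\gamma(s)$ gamma distributed with shape $h$ and scale 1. For $c=n+a$ and $0\le u\le 1$, put

$$D_n(u)=\frac{\gamma(cu)}{\gamma(c)},\qquad Z_n(u)=\frac{\gamma(cu)-cu}{\sqrt c}.$$

Almost surely $\gamma$ has no jump at $c$, so $D_n\circ H$ is a d.f. Independent gamma variables divided by their sum form a Dirichlet vector, which proves (i).

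The variables $E_k=\gamma(k)-\gamma(k-1)$ are i.i.d. standard exponential. Since $\gamma$ is monotone,

$$\sup_{0\le u\le1}\Big|Z_n(u)-c^{-1/2}\sum_{k\le cu}(E_k-1)\Big|\le c^{-1/2}\Big(1+\max_{k\le c+1}E_k\Big).$$

The right side tends to zero in probability, because $Pr(\max_{k\le c+1}E_k>\epsilon\sqrt c)\le(c+1)e^{-\epsilon\sqrt c}$. By Donsker's theorem, $Z_n$ converges weakly to a Brownian motion $W$.

Skorokhod's theorem provides versions for which $Z_n\to W$ a.s., and the convergence is uniform because $W$ is continuous. Each $D_n$ is a function of $Z_n$, so (i) is preserved. Finally,

$$B_n(u)=\sqrt{\frac nc}\;\frac{Z_n(u)-uZ_n(1)}{1+Z_n(1)/\sqrt c}\;\longrightarrow\; W(u)-uW(1)=:B(u)$$

uniformly in $u$. □

**Lemma 3** *Let $g_n,g$ be càdlàg, and let $V_n,V$ be finite, non-decreasing and right-continuous. If $\|g_n-g\|\to0$ and $\|V_n-V\|\to0$, then $\|g_n*V_n-g*V\|\to0$.*

**Proof** Fix $\epsilon>0$. Since $g$ is càdlàg, there is a step function $h=\sum_{j=1}^r\alpha_jI(\cdot-t_j)$, with $t_j\in[0,b]$, such that $\|g-h\|\le\epsilon$. We have $h*V=\sum_j\alpha_jV(\cdot-t_j)$, and likewise for $V_n$. Hence, by (2),

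$$\|g_n*V_n-g*V\|\le V_n(b)\|g_n-h\|+\sum_{j=1}^r|\alpha_j|\,\|V_n-V\|+V(b)\|h-g\|.$$

The upper limit of the right side is at most $2\epsilon V(b)$. □

By (1) and the Glivenko-Cantelli theorem, $P_0^\infty$-almost every data sequence satisfies

$$\sup_x|\widetilde F_n(x)-F_0(x)|\to0. \tag{5}$$

Fix such a sequence; no other property of the data will be used. On the space of Lemma 2 define $\widehat F_n=D_n\circ\widetilde F_n$, and let $\widehat M_n$ be its renewal function. By (1) and Lemma 2(i), the law of $\widehat M_n$ is the posterior law of $M$ given $\boldsymbol X_n$. Put

$$g_n=\sqrt n\,(\widehat F_n-\widetilde F_n)=B_n\circ\widetilde F_n,\qquad g=B\circ F_0 .$$

Lemma 2(ii), (5) and the uniform continuity of $B$ give

$$\|g_n-g\|\le\sup_u|B_n(u)-B(u)|+\|B\circ\widetilde F_n-B\circ F_0\|\to0\quad\text{a.s.} \tag{6}$$

**Proposition 2** *Assume $\pi(0)<1$, A1 and A2. For $P_0^\infty$-almost every data sequence and every finite $b>0$, we have $\|\widetilde M_n-M_0\|\to0$ and*

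$$Pr\big(\|M-M_0\|>\epsilon\,\big|\,\boldsymbol X_n\big)\to0\qquad\text{for all }\epsilon>0.$$

**Proof** By (5) and (6), both $\widetilde F_n$ and $\widehat F_n=\widetilde F_n+g_n/\sqrt n$ converge to $F_0$ uniformly on $[0,b]$, a.s. Lemma 1(ii) yields

$$\|U_{\widetilde F_n}-U_0\|\to0,\qquad\|U_{\widehat F_n}-U_0\|\to0\quad\text{a.s.}, \tag{7}$$

and both claims follow. □

**Proposition 3** *Assume $\pi(0)<1$, A1 and A2. For $P_0^\infty$-almost every data sequence and every finite $b>0$, the posterior law of $(\sqrt n\,(M(t)-\widetilde M_n(t));\ 0\le t\le b)$ converges weakly in $D[0,b]$ to the law of the centred Gaussian process*

$$G(t)=\sum_{k=1}^\infty k\int_{[0,t]}B(F_0(t-y))\,dF_0^{*(k-1)}(y), \tag{8}$$

*where $B$ is a Brownian bridge. More precisely, $\|\sqrt n\,(\widehat M_n-\widetilde M_n)-G\|\to0$ a.s.*

**Proof** By identity (3),

$$\sqrt n\,(\widehat M_n-\widetilde M_n)=\big(g_n*U_{\widehat F_n}\big)*U_{\widetilde F_n}.$$

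In view of (6) and (7), two applications of Lemma 3 show that the right side converges a.s., uniformly on $[0,b]$, to $g*R$, where

$$R=U_0*U_0=\sum_{i,j\ge0}F_0^{*(i+j)}=\sum_{k\ge1}k\,F_0^{*(k-1)}.$$

Since $g$ is bounded and $R(b)\le U_0(b)^2<\infty$, we may integrate term by term, so $g*R=G$. Almost sure uniform convergence implies weak convergence in $D[0,b]$. Lastly, each $G(t)$ is the integral of $B$ against a finite non-random measure on $[0,1]$. Hence $G$ is a centred Gaussian process. □

**Remark** If $X$ has d.f. $F_0$, then $g$ has the same covariance as the process $x\mapsto I(x-X)$. Convolving with $R$ and using Fubini's theorem gives

$$E[G(s)G(t)]=\mathrm{Cov}\big(R(s-X),\,R(t-X)\big).$$

This is a closed form for the double series in formula (29) of CM. When $F_0$ is continuous, $g$ is uniformly continuous on the line, and so $G$ has continuous paths.

## 5 Conclusions

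Under a Dirichlet process prior with $\pi(0)<1$, the Bernstein-von Mises theorem for the renewal function on bounded intervals follows from the gamma representation of the posterior and identity (3). The data enter only through (5). The result therefore holds for any sequence of non-negative observations whose empirical d.f.s converge uniformly to a d.f. $F_0$ with $F_0(0)<1$. The argument gives no rate for the Gaussian approximation and no uniformity over the whole half-line, and neither is part of the theorem of CM.

## References

Al Labadi, L. and Zarepour, M. (2011). The Dirichlet process with large concentration parameter. arXiv:1109.5261.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

Breiman, L. (1968). *Probability*. Addison-Wesley, Reading.

Catalano, M. and Lavenant, H. (2024). Hierarchical integral probability metrics: a distance on random probability measures with low sample complexity. arXiv:2402.00423.

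Conti, P. L. and Muliere, P. (n.d.). Predictive Bayesian nonparametric renewal function estimation. Manuscript.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *The Annals of Statistics*, **1**, 209–230.

Frees, E. W. (1986). Nonparametric renewal function estimation. *The Annals of Statistics*, **14**, 1366–1378.

Gill, R. D. (1989). Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part 1). *Scandinavian Journal of Statistics*, **16**, 97–128.

Grübel, R. and Pitts, S. M. (1993). Nonparametric estimation in renewal theory I: the empirical renewal function. *The Annals of Statistics*, **21**, 1431–1451.

Harel, M., O'Cinneide, C. A. and Schneider, H. (1995). Asymptotics of the sample renewal function. *Journal of Mathematical Analysis and Applications*, **189**, 240–255.

Hjort, N. L. and Petrone, S. (2007). Nonparametric quantile inference using Dirichlet processes. In *Advances in Statistical Modeling and Inference* (V. Nair, Ed.). World Scientific, Singapore. Also arXiv:2608.08355.

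Ishwaran, H. and Zarepour, M. (2002). Exact and approximate sum representations for the Dirichlet process. *Canadian Journal of Statistics*, **30**, 269–283.

Kingman, J. F. C. (1975). Random discrete distributions. *Journal of the Royal Statistical Society B*, **37**, 1–22.

Lo, A. Y. (1983). Weak convergence for Dirichlet processes. *Sankhyā A*, **45**, 105–111.

Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. *The Annals of Statistics*, **15**, 360–375.

Muliere, P. and Secchi, P. (1996). Bayesian nonparametric predictive inference and bootstrap techniques. *Annals of the Institute of Statistical Mathematics*, **48**, 663–673.

Muliere, P. and Secchi, P. (2003). Weak convergence of a Dirichlet-multinomial process. *Georgian Mathematical Journal*, **10**, 319–324.

Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. and Broderick, T. (2020). Independent finite approximations for Bayesian nonparametric inference. arXiv:2009.10780.

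Ray, K. and van der Vaart, A. (2021). On the Bernstein-von Mises theorem for the Dirichlet process. *Electronic Journal of Statistics*, **15**. Also arXiv:2008.01130.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statistica Sinica*, **4**, 639–650.
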